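# Tight inapproximability of the maximum discrete Rayleigh quotient in weighted signed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tzeng, Ordozgoiti and Gionis detect $k$ conflicting groups in a signed network by maximizing a Rayleigh quotient over $\{0,-1,q\}^n$, for $q=k-1,\dots,1$. They give an $\mathcal O(q\sqrt n)$-approximation for this problem, called MAX-DRQ, and ask whether other methods can beat the factor $\sqrt n$. We show that in general they cannot.

Let $q=\lceil n^\gamma\rceil$ for a fixed rational $0<\gamma<1$, and fix $\varepsilon>0$. On graphs with integer weights bounded by an absolute constant, MAX-DRQ is **NP**-hard to approximate within $n^{-\varepsilon}\max\{q,\min\{q^2,\sqrt n\}\}$. On unweighted signed graphs the same bound holds with $n^{1/3}$ in place of $\sqrt n$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. We also give a randomized $\mathcal O((\sqrt n+q^{3/4}n^{1/4})\log n)$-approximation for arbitrary weights. Hence, for weighted graphs and every $1/4\le\gamma\le1/3$, the best possible approximation exponent is exactly $1/2$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

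## 1 Introduction

A signed network records which pairs of individuals are friendly and which are hostile. A basic task is to find groups that are friendly inside and hostile to one another, while leaving the other nodes neutral. The SCG framework of Tzeng et al. [14] extracts $k$ such groups one at a time. When one group is to be separated from the $q$ groups that remain, its members receive the value $q$, their opponents $-1$, and neutral nodes $0$. Finding the vector of this form with the largest Rayleigh quotient is the MAX-DRQ problem.

Tzeng et al. round the leading eigenvector to get an $\mathcal O(q\sqrt n)$-approximation, and they show that the leading eigenvalue can exceed the optimum by a factor $\Omega(\sqrt n)$. This leaves two questions. Is a dependence on $q$ necessary? And can a different method, such as an extension of the $\tilde{\mathcal O}(n^{1/3})$-approximation for $q=1$ by Bhaskara et al. [3], go below $\sqrt n$? The second is the first open problem of [14].

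In this paper we answer both questions for $q$ growing polynomially with $n$. The asymmetry of the alphabet turns out to be a source of hardness, and it contributes a factor $q$ *twice*. Negative entries are $q$ times smaller than positive ones. Positive entries, on the other hand, add $q$ times more to the denominator per unit of magnitude. Our reduction makes a cheating solution suffer both losses. With bounded integer weights, the hardness therefore reaches $n^{1/2-\varepsilon}$ already at $q=n^{1/4}$.

We complement the reduction with an algorithm that matches it for $n^{1/4}\le q\le n^{1/3}$. For the other values of $q$, we show that a larger hardness exponent would imply polynomial inapproximability of the case $q=1$.

Our lower bounds concern the MAX-DRQ subproblem, not the $k$-group objective itself. The matching bounds use integer weights of constant size. For unweighted graphs we get the same hardness exponent when $q\le n^{1/6}$ or $q\ge\sqrt n$, and a smaller one in between.

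## 2 Related work

**Discrete Rayleigh quotients.** For $q=1$, Bonchi et al. [4] give a spectral $\mathcal O(\sqrt n)$-approximation. Bhaskara et al. [3] study the weighted version under the name QP-Ratio. Besides their algorithm, they prove **APX**-hardness, and they rule out constant factors under an average-case hypothesis. General $q$ was introduced in [14]. We know of no earlier hardness result for MAX-DRQ with a factor superlinear in $q$.

**Quadratic forms on the nonnegative orthant.** Our reduction starts from the Motzkin–Straus theorem [9], whose use for encoding independent sets by copositive matrices is well known [6]. The related problem of finding a densest subgraph with negative weights is **NP**-hard [13]. We also use two standard ideas: binary trees have bounded effective resistance [8], and weights in a blown-up graph can be replaced by random edges (see, e.g., [12]). The new step is to use trees to make the two losses of the alphabet multiply.

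**Semidefinite rounding.** Our relaxation combines the pairwise constraints of [3] with cardinality constraints familiar from densest-subgraph relaxations [7]. Rounding by random signs and exploiting a zero diagonal follow [5, 10]. We add a rounding step that draws skewed variables in place of signs.

## 3 Preliminaries

A *weighted signed graph* on $n\ge2$ nodes is a symmetric rational matrix $A$ with zero diagonal. It is *simple* if its entries lie in $\{-1,0,1\}$, which is the setting of [14].

For a real number $x$ let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. We apply these to vectors coordinatewise. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\langle\cdot,\cdot\rangle_F$ for the Frobenius product, and $\mathbf e_i$ for the standard basis vectors. The identity and all-ones matrices are $I$ and $J$. As is customary, we ignore the arbitrarily small errors made in solving semidefinite programs and taking square roots.

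**Note.** Complete proofs are given in the supplementary material that follows the references.

## 4 Problem formulation and results

Given $A$ and an integer $1\le q\le n$, call a vector *feasible* if it lies in $\{0,-1,q\}^n\setminus\{\mathbf 0\}$. The MAX-DRQ problem is

$$OPT_q(A)=\max_{\mathbf x\text{ feasible}}\frac{\mathbf x^TA\mathbf x}{\|\mathbf x\|^2}.$$

An $\alpha$-approximation is a feasible vector with quotient at least $OPT_q(A)/\alpha$. For $j\in\{2,3\}$ define

$$h_j(\gamma)=\max\{\gamma,\ \min\{2\gamma,\ 1/j\}\}.$$

**Theorem 1** *There is an absolute constant $W$ such that the following holds for every rational $\gamma\in(0,1)$ and every $\varepsilon>0$. On graphs with integer weights in $[-W,W]$, it is **NP**-hard to approximate MAX-DRQ with $q=\lceil n^\gamma\rceil$ within $n^{h_2(\gamma)-\varepsilon}$.*

**Theorem 2** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon>0$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no randomized polynomial-time algorithm approximates MAX-DRQ with $q=\lceil n^\gamma\rceil$ within $n^{h_3(\gamma)-\varepsilon}$ on simple signed graphs.*

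**Theorem 3** *For all weighted signed graphs and all $1\le q\le n$, a randomized polynomial-time algorithm finds an $\mathcal O((\sqrt n+q^{3/4}n^{1/4})\log n)$-approximation with high probability.*

Theorems 1 and 3 meet on an interval.

**Corollary 1** *Let $q=\lceil n^\gamma\rceil$ for a rational $\gamma\in[1/4,1/3]$. On weighted signed graphs, MAX-DRQ has a randomized polynomial-time $\mathcal O(\sqrt n\log n)$-approximation. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no such algorithm achieves $n^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$.*

Table 1: Exponent of $n$ in the approximation ratio for $q=\lceil n^\gamma\rceil$. The guarantee of [14] has exponent $1/2+\gamma$.

| $\gamma$ | Lower bound, simple | Lower bound, bounded weights | Upper bound |
|---|---|---|---|
| $(0,1/6]$ | $2\gamma$ | $2\gamma$ | $1/2$ |
| $[1/6,1/4]$ | $1/3$ | $2\gamma$ | $1/2$ |
| $[1/4,1/3]$ | $1/3$ | **1/2** | **1/2** |
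| $[1/3,1/2]$ | $\gamma$ | $1/2$ | $(1+3\gamma)/4$ |
| $[1/2,1)$ | $\gamma$ | $\gamma$ | $(1+3\gamma)/4$ |

Our last result shows that Theorem 1 accounts for all the difficulty that the asymmetric alphabet adds to the symmetric one.

**Theorem 4** *Given $A$, $q$, and an $\alpha$-approximation to $OPT_1(A)$, a randomized polynomial-time algorithm finds, with high probability, an $\mathcal O(\alpha\max\{q,\min\{q^2,\sqrt n\}\}\sqrt{\log n})$-approximation to $OPT_q(A)$.*

Thus, raising the exponent in Theorem 1 for even one $\gamma$ would rule out $n^{o(1)}$-approximations for $q=1$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Theorem 4 does not change the matrix, so the same applies to Theorem 2 for $\gamma\le1/6$ and $\gamma\ge1/2$.

## 5 Proposed reduction

We start from a gap version of copositivity testing.

**Lemma 1** *There is an integer $D\ge1$ for which the following is **NP**-hard. Given a symmetric $M\in\mathbb Z^{N\times N}$ whose rows have $\ell_1$-norm at most $D$, distinguish between:*

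- (Yes) *some nonzero $\mathbf z\in\{0,1\}^N$ has $\mathbf z^TM\mathbf z\ge\|\mathbf z\|^2$;*
- (No) *every real $\mathbf z\ge\mathbf 0$ has $\mathbf z^TM\mathbf z\le-\|\mathbf z\|^2$.*

In the No case, only vectors with entries of both signs make the form positive. The construction makes such vectors expensive.

### 5.1 Deterministic construction

The parameters are $q$, a positive integer $p$, and a power of two $\sigma=2^d\le q$, where $d\ge0$. For each $i\in[N]$ take a complete binary tree of depth $d$. Replace each tree vertex $a$ by a set $C_a$ of nodes, called a *cloud*. If $a$ is a root, let $|C_a|=p$ and $\chi_a=1$. Otherwise let $|C_a|=qp$ and $\chi_a=-1$.

For a vector $\mathbf x$ on the nodes, define $y_a=\chi_a\sum_{v\in C_a}x_v$. Let $\mathbf r\in\mathbb R^N$ be the restriction of $\mathbf y$ to the roots. Let $E_i$ be the sum of $(y_a-y_b)^2$ over the edges $ab$ of the $i$-th tree. With $K=8D^2+1$, put

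$$\Phi(\mathbf x)=\mathbf r^TM\mathbf r-K\sum_{i\in[N]}E_i=\mathbf y^TL\mathbf y.$$

The matrix $L$ is symmetric and integral, and its rows have $\ell_1$-norm at most $W=D+6K$.

For distinct nodes $u\in C_a$ and $v\in C_b$, where possibly $a=b$, set $A_{uv}=\chi_a\chi_bL_{ab}$. We may also add isolated nodes. The two forms differ only in their diagonal terms, so

$$|\mathbf x^TA\mathbf x-\Phi(\mathbf x)|\le W\|\mathbf x\|^2.\tag{1}$$

The intended solution selects some trees, and assigns $q$ to their root clouds and $-1$ to their other clouds.

**Lemma 2** *In the Yes case, some feasible $\mathbf x$ satisfies $\Phi(\mathbf x)\ge\frac p3\|\mathbf x\|^2$ and $\|\mathbf y\|^2\le2\sigma p\|\mathbf x\|^2$.*

A cheating solution needs negative root values. These have magnitude at most $p$, rather than $qp$. The penalty $E_i$ also carries the wrong sign to the $\sigma$ leaves, where it requires costly entries equal to $q$.

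**Lemma 3** *In the No case, every feasible $\mathbf x$ satisfies*

$$\Phi(\mathbf x)\le\frac{4D^2p}{q\sigma}\|\mathbf x\|^2-\frac{\|\mathbf y\|^2}{8\sigma}.$$

Write $G=q\sigma$. Taking $p=G$ gives a gap $\Omega(G)$ on at most $2NG^2$ nodes, and $G$ can range from $q$ to about $q^2$. This is the source of Theorem 1. It also shows that, for every sufficiently large *constant* $q$, approximation within $\Omega(q^2)$ is **NP**-hard with weights in $[-W,W]$.

### 5.2 Randomized construction

To obtain a simple graph $\hat A$, independently for each pair $u<v$ set $\hat A_{uv}=\hat A_{vu}=\operatorname{sign}(A_{uv})$ with probability $|A_{uv}|/W$, and $0$ otherwise.

**Lemma 4** *Let $\ell$ be the largest cloud size and $n$ the number of nodes. There is an absolute constant $c$ such that, with probability $1-\mathcal O(n^{-4})$, every feasible $\mathbf x$ satisfies*

$$|\mathbf x^T(W\hat A-A)\mathbf x|\le c\sqrt{\ln n}\left(\|\mathbf y\|\|\mathbf x\|+\sqrt{\ell/q}\,\|\mathbf x\|^2\right).$$

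The negative term of Lemma 3 absorbs the first error term. When $\sigma\ge2$, the second leads us to take $p=G^2$, which explains the exponent $1/3$ in Theorem 2.

## 6 Approximating the maximum discrete Rayleigh quotient

Replacing a vector in $\{0,-1\}^n$ by $-q$ times itself preserves its quotient. So some optimal solution has $s\ge1$ entries equal to $q$ and $t\ge0$ entries equal to $-1$. We guess $s$ and $t$, and put $T=s+t/q^2$.

The relaxation has vectors $\mathbf u_i$ and $\mathbf v_i$, which stand for the events $x_i=q$ and $x_i=-1$. Let $X$ be the Gram matrix of the vectors $\mathbf w_i=\mathbf u_i-\mathbf v_i/q$. We maximize $\langle A,X\rangle_F$ subject to

$$\begin{aligned}
&0\le\langle\mathbf a,\mathbf b\rangle\le\|\mathbf a\|^2\le1\quad\text{for all }\mathbf a,\mathbf b\in\{\mathbf u_1,\mathbf v_1,\dots,\mathbf u_n,\mathbf v_n\},\\
&\textstyle\sum_i\|\mathbf u_i\|^2\le s,\qquad\sum_i\|\mathbf v_i\|^2\le t,\\
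&\textstyle\sum_j\langle\mathbf u_j,\mathbf u_i\rangle\le s\|\mathbf u_i\|^2,\qquad\sum_j\langle\mathbf v_j,\mathbf u_i\rangle\le t\|\mathbf u_i\|^2\quad\text{for all }i.
\end{aligned}\tag{2}$$

The scalar indicators of the optimal solution satisfy (2). Hence the correct guess gives $\langle A,X\rangle_F\ge T\cdot OPT_q(A)$. The constraints also give $\|\mathbf w_i\|^2\le\|\mathbf u_i\|^2+\|\mathbf v_i\|^2/q^2\le2$ and $\operatorname{tr}X\le T$.

### 6.1 Rounding a vector

For $\mathbf x\in\mathbb R^n$ define

$$\operatorname{cost}(\mathbf x)=\left(q\|\mathbf x^+\|_1+\|\mathbf x^-\|_1\right)\cdot\max\left\{\|\mathbf x^+\|_\infty/q,\ \|\mathbf x^-\|_\infty\right\}.$$

The cost scales quadratically under positive scalars, and it is at most $q\|\mathbf x\|_1\|\mathbf x\|_\infty$.

**Lemma 5** *Given $\mathbf x$ with $\mathbf x^TA\mathbf x>0$, one can find in polynomial time a feasible vector with quotient at least $\mathbf x^TA\mathbf x/(2\operatorname{cost}(\mathbf x))$.*

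### 6.2 Rounding the relaxation

**Definition 1** *A* decomposition *of a symmetric matrix $X$ is a list of polynomially many random vectors $\mathbf x^{(l)}$ such that $\sum_l\mathbb E[\mathbf x^{(l)}\mathbf x^{(l)T}]$ agrees with $X$ off the diagonal. The vectors must be efficiently samplable, with entries bounded by $\operatorname{poly}(n)$. The* price *of the decomposition is $\sum_l\mathbb E\operatorname{cost}(\mathbf x^{(l)})$.*

**Lemma 6** *Suppose that $\langle A,X\rangle_F\ge T\cdot OPT_q(A)>0$, and that we have a decomposition of $X$ of price at most $\kappa T$. Then applying Lemma 5 to polynomially many samples yields a $4\kappa$-approximation with high probability.*

**Lemma 7** *From any solution of (2) one can construct decompositions of $X$ of price at most $\kappa T$, for each of the following values of $\kappa$:*

1. $\mathcal O(s+\sqrt{n\log n})$;
2. $\mathcal O(q\sqrt{(n/s)\log n})$;
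3. $\mathcal O\big(\big(q\beta+\sqrt{qs}+n/s+q\sqrt{n/(s\beta)}\big)\log n\big)$, *provided that $s\ge q$ and $1\le\beta\le q^2$.*

The first decomposition is built mainly from edges and stars, and suits small $s$. The second uses random signs, and suits large $s$. The third covers the values in between. It adds $q$ to the diagonal of $X$ on the nodes with large $\|\mathbf u_i\|$, which does not change the objective. It then drives those nodes with mean-zero variables in $\{q,-1\}$, so that their negative entries stay small.

Let $g=\max\{\sqrt n,q^{3/4}n^{1/4}\}$, and note that $g\ge q$.

---
**Algorithm 1:** SkewRound$(A,q)$

**for** all integers $s\ge1$, $t\ge0$ with $s+t\le n$ **do**
> solve relaxation (2);
> build the applicable decompositions of Lemma 7, with $\beta=\min\{q^2,g/q\}$;
> sample and round as in Lemma 6;

**return** the best among the rounded vectors and $q\mathbf e_1$.

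---

## 7 Conclusions and future work

We determined the approximation exponent of weighted MAX-DRQ for $n^{1/4}\le q\le n^{1/3}$, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$. In this range the factor $q$ in the guarantee of [14] can be replaced by $\log n$, while the exponent of $\sqrt n$ cannot be lowered.

We leave three questions open. First, is $n^{1/2-\varepsilon}$ hard on simple graphs for some $\gamma<1/2$? Second, how far beyond $\gamma=1/3$ does the weighted exponent remain $1/2$? Third, what is the exponent for $\gamma<1/4$? By Theorem 4, it can exceed $2\gamma$ only if the case $q=1$ is itself polynomially hard.

# Supplementary material

## A Proof of Lemma 1

**Proof:** Write $\operatorname{ind}(H)$ for the independence number of a graph $H$ on $N$ vertices, and $A_H$ for its adjacency matrix. We use three published facts.

- There are rational constants $0<c_0<c_1$ and an integer $\Delta$ such that, on graphs of maximum degree at most $\Delta$, it is **NP**-hard to distinguish $\operatorname{ind}(H)\ge c_1N$ from $\operatorname{ind}(H)\le c_0N$ [2, 11].
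- Every $\mathbf z\ge\mathbf 0$ satisfies $\|\mathbf z\|_1^2\le\operatorname{ind}(H)\,\mathbf z^T(I+A_H)\mathbf z$ [9].
- For every fixed even $d_0\ge4$ and all large $N$, one can construct in deterministic polynomial time a $d_0$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt{d_0}$ [1, Theorem 1.3].

Let $\eta=(c_1-c_0)/4$, and choose $d_0$ with $3/\sqrt{d_0}\le\eta$. Let $P$ be the adjacency matrix of the regular graph divided by $d_0$, so that $\|P-J/N\|\le\eta$. Define

$$M_0=P-(c_0+2\eta)(I+A_H).$$

If $\mathbf z$ is the indicator of an independent set of size at least $c_1N$, then

$$\mathbf z^TM_0\mathbf z\ge(c_1-\eta-c_0-2\eta)\|\mathbf z\|^2=\eta\|\mathbf z\|^2.$$

If $\operatorname{ind}(H)\le c_0N$ and $\mathbf z\ge\mathbf 0$, then $\mathbf z^TP\mathbf z\le c_0\,\mathbf z^T(I+A_H)\mathbf z+\eta\|\mathbf z\|^2$. Hence

$$\mathbf z^TM_0\mathbf z\le-2\eta\,\mathbf z^T(I+A_H)\mathbf z+\eta\|\mathbf z\|^2\le-\eta\|\mathbf z\|^2.$$

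To get $M$, multiply $M_0$ by a constant integer that is at least $1/\eta$ and clears all denominators. The rows of $M$ have bounded $\ell_1$-norm. $\square$

## B Proof of Lemma 2

**Proof:** In each tree $i$ with $z_i=1$, assign $q$ to the root cloud and $-1$ to the other clouds. Assign $0$ elsewhere. Then $y_a=qpz_i$ throughout tree $i$. So every $E_i$ vanishes, and

$$\Phi(\mathbf x)\ge q^2p^2\|\mathbf z\|^2,\qquad\|\mathbf y\|^2\le2\sigma q^2p^2\|\mathbf z\|^2.$$

Also $\|\mathbf x\|^2=(q^2p+(2\sigma-2)qp)\|\mathbf z\|^2$. Since $\sigma\le q$, this lies between $q^2p\|\mathbf z\|^2$ and $3q^2p\|\mathbf z\|^2$. Both claims follow. $\square$

## C Proof of Lemma 3

**Proof:** Feasibility has two consequences: $r_i^-\le p$ for all $i$, and at most $\|\mathbf x\|^2/q^2$ entries of $\mathbf x$ equal $q$. Applying the No condition to $\mathbf r^+$ and $\mathbf r^-$ gives

$$\mathbf r^TM\mathbf r\le-\|\mathbf r\|^2+2|(\mathbf r^+)^TM\mathbf r^-|.\tag{3}$$

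We first show that

$$\Phi(\mathbf x)\le\frac{4D^2p}{q\sigma}\|\mathbf x\|^2-\frac12\Big(\|\mathbf r\|^2+\sum_iE_i\Big).\tag{4}$$

(Case 1) $d=0$. Here $\sigma=1$ and all $E_i$ vanish. The last term of (3) is at most $2D\|\mathbf r^+\|_1\|\mathbf r^-\|_\infty\le2Dp\|\mathbf x\|^2/q$, which gives (4).

(Case 2) $d\ge1$. Let $\lambda_i$ be the average of $\mathbf y$ over the leaves of tree $i$. A leaf cloud with $m$ entries equal to $q$ has $y_a\ge-qm$. Therefore

$$\sum_i\lambda_i^-\le\frac q\sigma\cdot\frac{\|\mathbf x\|^2}{q^2}=\frac{\|\mathbf x\|^2}{q\sigma}.\tag{5}$$

Let $E_{i,l}$ be the part of $E_i$ that comes from the $2^l$ edges between depths $l-1$ and $l$. The averages of $\mathbf y$ at these two depths differ by the average increment along those edges. By Cauchy–Schwarz this is at most $2^{-l/2}\sqrt{E_{i,l}}$ in absolute value. Summing over $l\ge1$ and using Cauchy–Schwarz again, we get $|r_i-\lambda_i|\le\sqrt{E_i}$.

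It follows that $r_i^-\le\lambda_i^-+\sqrt{E_i}$, so either $r_i^-\le2\sqrt{E_i}$ or $r_i^-\le2\lambda_i^-$. As $r_i^-\le p$, in both cases

$$(r_i^-)^2\le4E_i+2p\lambda_i^-.\tag{6}$$

Since $\|M\|\le D$, the last term of (3) is at most $2D\|\mathbf r\|\|\mathbf r^-\|\le\frac12\|\mathbf r\|^2+2D^2\|\mathbf r^-\|^2$. With (5) and (6), we obtain

$$\mathbf r^TM\mathbf r\le-\frac12\|\mathbf r\|^2+8D^2\sum_iE_i+\frac{4D^2p}{q\sigma}\|\mathbf x\|^2.$$

Subtracting $K\sum_iE_i$ proves (4).

It remains to bound $\|\mathbf y\|$. For a vertex $a$ of tree $i$, let $f_1,f_2,\dots$ be the increments of $\mathbf y$ along the path from the root to $a$. Cauchy–Schwarz with weights $2^{-l}$, $l\ge0$, gives

$$y_a^2\le2\Big(r_i^2+\sum_l2^lf_l^2\Big).$$

A vertex at depth $l$ has fewer than $2\sigma/2^l$ descendants, counting itself. Summing over $a$ therefore yields $\|\mathbf y\|^2\le4\sigma(\|\mathbf r\|^2+\sum_iE_i)$. Substituting this in (4) completes the proof. $\square$

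## D Proof of Lemma 4

**Proof:** Let $F=W\hat A-A$. Its entries above the diagonal are independent, have mean zero, and each lies in an interval of length $W$.

For nonempty node sets $S,S'$, the quantity $\mathbf 1_S^TF\mathbf 1_{S'}$ is a combination of these entries with coefficients in $\{0,1,2\}$. The squares of the coefficients sum to at most $2|S||S'|$. By Hoeffding's inequality,

$$\mathbb P\Big(|\mathbf 1_S^TF\mathbf 1_{S'}|>W\sqrt{3|S||S'|(|S|+|S'|)\ln n}\Big)\le2n^{-3(|S|+|S'|)}.$$

The sum of these probabilities is at most $2(\sum_{m\ge1}n^{-2m})^2=\mathcal O(n^{-4})$. Outside this event, all $S,S'$ satisfy

$$|\mathbf 1_S^TF\mathbf 1_{S'}|\le W\sqrt{3\ln n}\,\big(|S|\sqrt{|S'|}+\sqrt{|S|}\,|S'|\big).\tag{7}$$

Write the restriction of $\mathbf x$ to $C_a$ as $\mathbf x_a=q\mathbf 1_{P_a}-\mathbf 1_{Q_a}$, with $P_a$ and $Q_a$ disjoint. Then $q|P_a|+|Q_a|=\|\mathbf x_a\|_1$ and $q\sqrt{|P_a|}+\sqrt{|Q_a|}\le\sqrt2\|\mathbf x_a\|$. Four applications of (7) give

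$$|\mathbf x_a^TF\mathbf x_b|\le W\sqrt{6\ln n}\,\big(\|\mathbf x_a\|_1\|\mathbf x_b\|+\|\mathbf x_a\|\|\mathbf x_b\|_1\big).$$

The left side is zero unless $L_{ab}\ne0$. The $0/1$ pattern of $L$ is symmetric with row sums at most $W$, so its spectral norm is at most $W$. Hence

$$|\mathbf x^TF\mathbf x|\le2W^2\sqrt{6\ln n}\,\Big(\sum_a\|\mathbf x_a\|_1^2\Big)^{1/2}\|\mathbf x\|.$$

Finally,

$$\|\mathbf x_a\|_1=|y_a|+2\min\{q|P_a|,|Q_a|\}\le|y_a|+2\sqrt{q|P_a|\ell}\le|y_a|+2\sqrt{\ell/q}\,\|\mathbf x_a\|.$$

By the triangle inequality, $(\sum_a\|\mathbf x_a\|_1^2)^{1/2}\le\|\mathbf y\|+2\sqrt{\ell/q}\,\|\mathbf x\|$. $\square$

## E Proof of Theorems 1 and 2

**Proof:** Let $j=2$ for Theorem 1 and $j=3$ for Theorem 2. Fix $0<\delta\le\min\{\varepsilon/2,1-\gamma\}$ with $1/\delta$ an integer. Given an instance of Lemma 1 with $N$ large, set $n=(2N)^{1/\delta}$ and $q=\lceil n^\gamma\rceil$.

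Let $\sigma\ge1$ be the largest power of two with $q\sigma\le\min\{q^2,n^{1/j-\delta}\}$, or $\sigma=1$ if there is none. Then $\sigma\le q$, and

$$G=q\sigma\ge\max\Big\{q,\ \tfrac12\min\{q^2,n^{1/j-\delta}\}\Big\}\ge\tfrac12n^{h_j(\gamma)-\varepsilon/2}.\tag{8}$$

If $\sigma\ge2$, take $p=G^{j-1}$. The construction then has at most $2NG^j\le n$ nodes. If $\sigma=1$, take $p=q=G$. It then has $Nq\le n^{\delta+\gamma}\le n$ nodes. Add isolated nodes to reach exactly $n$, which is polynomial in $N$.

(Case 1) $j=2$. Here $p=G$. By (1) and Lemmas 2 and 3, we have $OPT_q(A)\ge G/3-W$ in the Yes case and $OPT_q(A)\le4D^2+W$ in the No case. By (8), the ratio exceeds $n^{h_2(\gamma)-\varepsilon}$ for large $N$. This proves Theorem 1.

(Case 2) $j=3$. We output $\hat A$, and assume the event of Lemma 4. If $\sigma\ge2$ then $\ell=qp$ and $p=G^2$, while if $\sigma=1$ then $\ell=p=q=G$. In both cases

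$$\sqrt{\ell/q}=p/G\qquad\text{and}\qquad1\le\sigma\le p/G.$$

In the No case, we use

$$c\sqrt{\ln n}\,\|\mathbf y\|\|\mathbf x\|\le\frac{\|\mathbf y\|^2}{8\sigma}+2c^2\sigma\ln n\,\|\mathbf x\|^2.$$

Together with (1) and Lemmas 3 and 4, this gives $W\cdot OPT_q(\hat A)=\mathcal O((p/G)\log n)$.

In the Yes case, (1) and Lemmas 2 and 4 give

$$W\cdot OPT_q(\hat A)\ge\frac p3-W-c\sqrt{\ln n}\Big(\sqrt{2\sigma p}+\frac pG\Big)\ge\frac p4$$

for large $N$, because $\sqrt{\sigma p}\le p/\sqrt G$ and $p\ge G\ge n^\gamma$.

The gap is $\Omega(G/\log n)$, which exceeds $n^{h_3(\gamma)-\varepsilon}$ by (8). An algorithm with that ratio would thus decide the problem of Lemma 1 in randomized polynomial time. $\square$

## F Proof of Lemmas 5 and 6

**Proof of Lemma 5:** Scale $\mathbf x$ so that $\max\{\|\mathbf x^+\|_\infty/q,\|\mathbf x^-\|_\infty\}=1$. Then $\mathbf x\in[-1,q]^n$. Let $\rho=\mathbf x^TA\mathbf x/(2\operatorname{cost}(\mathbf x))$, and define

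$$f(\mathbf z)=\mathbf z^TA\mathbf z-\rho\,(q\|\mathbf z^+\|_1+\|\mathbf z^-\|_1).$$

We have $f(\mathbf x)>0$. Since $A$ has zero diagonal, $f$ is affine in each coordinate on $[-1,0]$ and on $[0,q]$. Move the coordinates, one at a time, to an endpoint of their interval without decreasing $f$.

The result $\mathbf z\in\{0,-1,q\}^n$ has $f(\mathbf z)>0$, so it is nonzero. It also satisfies $q\|\mathbf z^+\|_1+\|\mathbf z^-\|_1=\|\mathbf z\|^2$, so its quotient exceeds $\rho$. $\square$

**Proof of Lemma 6:** Write $OPT=OPT_q(A)$ and $\rho=OPT/(2\kappa)$. Since $A$ has zero diagonal and $T\ge1$,

$$\sum_l\mathbb E\big[\mathbf x^{(l)T}A\mathbf x^{(l)}-\rho\operatorname{cost}(\mathbf x^{(l)})\big]\ge\langle A,X\rangle_F-\rho\kappa T\ge OPT/2.$$

So one of the bracketed variables has mean at least $OPT/\operatorname{poly}(n)$.

Solutions supported on a single edge show that $\max_{i,j}|A_{ij}|\le q\cdot OPT$. That variable is therefore always at most $\operatorname{poly}(n)\cdot OPT$, and so it is positive with probability at least $1/\operatorname{poly}(n)$. Whenever it is positive, Lemma 5 returns a quotient of at least $\rho/2$. $\square$

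## G Proof of Lemma 7

**Proof:** We begin with a general estimate. Let $Z$ be positive semidefinite, with trace at most $T$ and diagonal entries at most $\mu^2$. Let $\mathbf x=Z^{1/2}\boldsymbol\zeta$, where $\boldsymbol\zeta$ has independent uniform signs. Then $\mathbb E[\mathbf x\mathbf x^T]=Z$ and $\mathbb E\|\mathbf x\|_1^2\le nT$. Hoeffding's inequality and a union bound give $\mathbb E\|\mathbf x\|_\infty^2=\mathcal O(\mu^2\log n)$. By Cauchy–Schwarz, $Z$ has a decomposition of price

$$\mathcal O\big(q\mu\sqrt{nT\log n}\big).\tag{9}$$

Throughout, let $\pi_i=\|\mathbf u_i\|^2$, and recall that $T\ge s\ge1$.

**Part 1.** Let $U$ and $V$ have rows $\mathbf u_i$ and $\mathbf v_i$, so that

$$X=UU^T-\frac{UV^T+VU^T}{q}+\frac{VV^T}{q^2}.$$

The vectors $\sqrt{\langle\mathbf u_i,\mathbf u_j\rangle}\,(\mathbf e_i+\mathbf e_j)$, for $i<j$, form a decomposition of $UU^T$. Since $\operatorname{cost}(\mathbf e_i+\mathbf e_j)=2$, its price is at most $\sum_{i,j}\langle\mathbf u_i,\mathbf u_j\rangle\le s^2\le sT$.

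For each $i$ with $\pi_i>0$, define

$$\mathbf z_i=\frac{V\mathbf u_i}{qs\pi_i},\qquad\mathbf x^{(i)}=\sqrt{s\pi_i}\,(\mathbf e_i-\mathbf z_i).$$

By (2), the entries of $\mathbf z_i$ lie in $[0,1/q]$ and sum to at most $t/(qs)$. Thus

$$\operatorname{cost}(\mathbf x^{(i)})\le s\pi_i\Big(q+\frac t{qs}\Big)\frac1q=\pi_iT,$$

and these vectors have total cost at most $sT$. Put $\Gamma=\sum_{i:\pi_i>0}\mathbf u_i\mathbf u_i^T/(s\pi_i)$. Off the diagonal,

$$\sum_i\mathbf x^{(i)}\mathbf x^{(i)T}=-\frac{UV^T+VU^T}{q}+\frac{V\Gamma V^T}{q^2}.$$

The nonzero eigenvalues of $\Gamma$ are those of the matrix with entries $\langle\mathbf u_i,\mathbf u_j\rangle/(s\pi_i)$, indexed by the nodes with $\pi_i>0$. That matrix is nonnegative with row sums at most $1$, so $\Gamma\preceq I$.

The remainder $V(I-\Gamma)V^T/q^2$ is therefore positive semidefinite, with trace at most $T$ and diagonal entries at most $1/q^2$. By (9), it has a decomposition of price $\mathcal O(\sqrt{nT\log n})$. Adding the three prices proves Part 1.

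**Part 2.** Apply (9) to $X$ with $\mu=\sqrt2$, and use $T\ge s$.

**Part 3.** Let $B=\{i:\pi_i\ge1/\beta\}$, so that $|B|\le s\beta$. For $j\notin B$ we have $\|\mathbf w_j\|^2\le1/\beta+1/q^2\le2/\beta$. If $B$ is empty, (9) already proves the claim. Otherwise let $Y$ have the rows $\mathbf w_i$, $i\in B$, and let $S=qI+YY^T$.

Draw independent variables $\xi_i$, $i\in B$, equal to $\sqrt q$ with probability $1/(q+1)$ and to $-1/\sqrt q$ otherwise. They have mean $0$ and variance $1$. Define $\mathbf x$ by

$$\mathbf x_B=S^{1/2}\boldsymbol\xi,\qquad x_j=\langle S^{-1/2}Y\mathbf w_j,\boldsymbol\xi\rangle\quad(j\notin B).$$

Then $\mathbb E[x_ix_j]=X_{ij}$ whenever $i\ne j$ and at least one of $i,j$ lies in $B$. For $i,j\notin B$,

$$X_{ij}-\mathbb E[x_ix_j]=\mathbf w_i^T(I-Y^TS^{-1}Y)\mathbf w_j.$$

Since $0\preceq Y^TS^{-1}Y\preceq I$, this remainder, extended by zeros, is positive semidefinite. Its trace is at most $T$ and its diagonal entries are at most $2/\beta$. By (9), it contributes $\mathcal O(q\sqrt{n\log n/(s\beta)})$ to $\kappa$. It remains to bound $\mathbb E\operatorname{cost}(\mathbf x)$.

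Let $\varphi_j(\lambda)=1/(\sqrt{q+\lambda}+\sqrt q)$ for $j\in B$, and $\varphi_j(\lambda)=1/\sqrt{q+\lambda}$ for $j\notin B$. For $j\in B$ we have $\sqrt{q+\lambda}=\sqrt q+\lambda\varphi_j(\lambda)$. Hence

$$\mathbf x=\sqrt q\,\boldsymbol\xi+R\boldsymbol\xi,$$

where the first term is extended by zeros outside $B$, and the $j$-th row of $R$ is

$$R_j=\varphi_j(YY^T)\,Y\mathbf w_j=Y\varphi_j(Y^TY)\,\mathbf w_j.$$

For $\lambda\ge0$ we have $\varphi_j(\lambda)\le1/\sqrt q$ and $\sqrt\lambda\,\varphi_j(\lambda)\le1$. These bounds give

$$|R_{ji}|\le\frac2{\sqrt q},\qquad\|R_j\|\le\sqrt2,\qquad\|R_j\|\le\frac{\|Y\mathbf u_j\|}{\sqrt q}+\frac{\|\mathbf v_j\|}{q}.\tag{10}$$

By the first two inequalities, each entry of $R\boldsymbol\xi$ is a sum of independent mean-zero terms that are bounded by $2$ and have total variance at most $2$. Bernstein's inequality and a union bound give $\mathbb E\|R\boldsymbol\xi\|_\infty^2=\mathcal O(\log^2n)$. Moreover, $\sqrt q\,\xi_i\in\{q,-1\}$, and so

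$$\operatorname{cost}(\mathbf x)\le q\|\mathbf x\|_1\,(1+\|R\boldsymbol\xi\|_\infty).\tag{11}$$

Next, by (2) and $|B|\le sq^2$,

$$\|Y\mathbf u_j\|\le\Big(\sum_{i}\langle\mathbf u_i,\mathbf u_j\rangle^2\Big)^{1/2}+\frac1q\Big(\sum_{i\in B}\langle\mathbf v_i,\mathbf u_j\rangle^2\Big)^{1/2}\le\pi_j\sqrt s+\frac{\pi_j\sqrt{|B|}}q\le2\pi_j\sqrt s.$$

The last inequality of (10) now gives $\sum_j\|R_j\|\le2s\sqrt{s/q}+n/q$.

Each $|\sqrt q\,\xi_i|$ has mean at most $2$ and variance at most $q$. By Minkowski's inequality and $q\le s\beta$,

$$(\mathbb E\|\mathbf x\|_1^2)^{1/2}\le2|B|+\sqrt{q|B|}+\sum_j\|R_j\|\le3s\beta+2s\sqrt{s/q}+n/q.$$

Applying Cauchy–Schwarz to (11), we get $\mathbb E\operatorname{cost}(\mathbf x)=\mathcal O((qs\beta+s\sqrt{qs}+n)\log n)$. Dividing by $T\ge s$ proves Part 3.

All vectors used in the three parts have entries of magnitude $\mathcal O(n)$, as Definition 1 requires. $\square$

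## H Proof of Theorems 3 and 4

We may assume $A\ne0$, so that $OPT_q(A)>0$. Let $\mathbf x^*$ be an optimal solution with $s\ge1$ entries equal to $q$ and $t$ entries equal to $-1$.

**Proof of Theorem 3:** By Lemma 6, it suffices to show that Lemma 7 gives $\kappa=\mathcal O(g\log n)$ for this pair $(s,t)$.

(Case 1) $s\le g$. Use Part 1.

(Case 2) $s\ge\sqrt{qn}$. Use Part 2, since $q\sqrt{n/s}\le q^{3/4}n^{1/4}$.

(Case 3) $g<s<\sqrt{qn}$. Here $s\ge q$, so Part 3 applies with $\beta=\min\{q^2,g/q\}$. We have $q\beta\le g$, $\sqrt{qs}\le q^{3/4}n^{1/4}$, and $n/s\le\sqrt n$. If $\beta=q^2$, the last term is $\sqrt{n/s}\le g$. If $\beta=g/q$, it is $q^{3/2}\sqrt n/\sqrt{sg}\le g^2/g=g$. $\square$

**Proof of Theorem 4:** For the alphabet $\{0,\pm1\}$, the cost of $\mathbf x^*$ is $\|\mathbf x^*\|_1\|\mathbf x^*\|_\infty=q(qs+t)$. Lemma 5 for that alphabet gives

$$OPT_1(A)\ge OPT_q(A)\cdot\frac{q^2s+t}{2q(qs+t)}.$$

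For the alphabet $\{0,-1,q\}$, the given vector $\mathbf z\in\{0,\pm1\}^n$ has cost at most $q\|\mathbf z\|^2$. Lemma 5 turns it into a feasible vector with quotient at least $OPT_1(A)/(2\alpha q)$. The approximation ratio of this vector is at most

$$4\alpha\,\frac{q^2(qs+t)}{q^2s+t}\le4\alpha\min\{q^2,\ q+n/s\}.$$

This is within the claimed bound if $q^2\le\sqrt n$ or $s\ge\sqrt n$.

Otherwise $\min\{q^2,\sqrt n\}=\sqrt n$ and $s<\sqrt n$. Then Algorithm 1 achieves $\mathcal O(\sqrt{n\log n})$, by Lemma 6 and Part 1 of Lemma 7. We return the better of the two solutions. $\square$
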